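\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\J}{\mathcal J}
\newcommand{\bM}{\mathbb M}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp Local Entropy Bounds at Every Center\\ of a Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates in Fr\'echet regression are often derived from the covering
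entropy of small balls in the response space. For the quadratic Wasserstein
space over an interval, the order of this entropy is known when the center has
a nonzero absolutely continuous part. We remove all assumptions on the center.
For the \(p\)-Wasserstein space over any compact metric space, we bound the
entropy of every ball from above and below by one integral of quantization
numbers, up to constants in the value and the resolution that depend only on
\(p\). Over an interval or a cube, this becomes an explicit count of dyadic
cubes, with constants independent of the center and of the radius \(\delta\).
Over an interval, the local entropy integral therefore diverges at every
center. It has order \(\delta^{-1/2}\) if and only if the center has a nonzero
absolutely continuous part, order \(\sqrt{\log(1/\delta)}\) at finitely
supported centers, and every intermediate power occurs. We also find the order
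of the uniform local entropy integrals over an arbitrary set of centers.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In Fr\'echet regression \citep{PM2019}, the response lies in a metric space
\((\bM,d_\bM)\), and the target \(y_\oplus\) minimizes a conditional or weighted
mean squared distance. Empirical process bounds for its estimators depend on
the size of the open balls \(B_\bM(y_\oplus,\delta)\). Write \(N(r,S,d_\bM)\)
for the covering number of \(S\) by open balls of radius \(r\) centered in
\(S\). The usual assumption takes the form
\begin{equation}\label{eq:condition}
\int_0^1\sqrt{1+\log N\bigl(\delta\eps,B_\bM(y_\oplus,\delta),d_\bM\bigr)}\dd\eps
=O(\delta^{\alpha-1})\quad\text{as}\quad\delta\to0.
\end{equation}
\citet{PM2019} took \(\alpha=1\), while \citet{IJP2025} allowed
\(0<\alpha\le1\) and obtained rates that improve with \(\alpha\).

For the quadratic Wasserstein space over a compact interval,
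\eqref{eq:condition} was verified for \(\alpha<1/2\) by \citet{IJP2025} and for
\(\alpha=1/2\) by \citet{PM2026}. \citet{IJP2027} showed that it fails for
\(\alpha=1\) at centers with a density bounded above and below. The closest work
to ours is Theorem~2.1 of \citet{IJ2026}. It states that, if the center has a
nonzero absolutely continuous part, then the logarithm in \eqref{eq:condition}
has order \((\delta\eps)^{-1}\) for small \(\eps\), and the integral has order
\(\delta^{-1/2}\). The constant and the range of \(\eps\) in their lower bound
depend on the center. Their theorem leaves the order undetermined at singular
centers, which include all discrete distributions. It is also confined to the
line, where quantile functions are available.

Over general ground spaces, the entropy of the whole Wasserstein space has been
studied. \citet[Theorem~A.1]{BGV2007} bounded it by a covering number of the
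ground space times a logarithm; see also \citet{Nguyen2013}.
\citet{Kloeckner2015} and \citet{BB2021} related its growth exponent to the
dimension of the ground space. These global bounds do not distinguish between
centers. Dependence on the center is, however, familiar from isotonic
regression, where the risk adapts to the signal \citep{CGS2015} and its order
is known for every signal \citep{Shang2026}.

In this paper, we determine the local entropy at every center, for every
\(1\le p<\infty\) and every compact ground space. The result is easiest to state
on \([0,1]^d\). Give each dyadic cube \(R\) of side \(\ell(R)\) the weight
\(\mu(R)\ell(R)^p\), and let \(\Lambda_\mu(\delta)\) be the least number of
cubes whose removal leaves total weight at most \(\delta^p\). For the
\(p\)-Wasserstein distance \(d_p\), we prove that
\[
\log N\bigl(\delta\eps,B(\mu,\delta),d_p\bigr)\asymp\eps^{-d}\Lambda_\mu(\delta),
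\quad 0<\delta\le1,\quad 0<\eps\le\eps_0,
\]
for every probability measure \(\mu\), where \(\eps_0\) and the implied
constants depend only on \(d\) and \(p\). The case \(d=1\), \(p=2\) recovers the
theorem of \citet{IJ2026} and shows that its hypothesis is necessary. It also
identifies the supremum of the exponents \(\alpha\) allowed in
\eqref{eq:condition} as one minus half the upper quantization dimension of the
center.

Section~\ref{sec:general} treats compact metric spaces, and
Section~\ref{sec:cube} derives the formula for cubes. Section~\ref{sec:classes}
evaluates it for several classes of centers. Section~\ref{sec:uniform} covers
restricted response spaces and suprema over centers.

\section{Pointwise local entropy bounds over a compact metric space}\label{sec:general}

Let \((\X,\rho)\) be a compact metric space of diameter \(D>0\), and fix
\(1\le p<\infty\). Let \(\W\) be the set of Borel probability measures on
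\(\X\), with the distance
\[
d_p(\mu,\nu):=\inf_\pi\left(\int\rho(x,y)^p\dd\pi(x,y)\right)^{1/p},
\]
where \(\pi\) ranges over the couplings of \(\mu\) and \(\nu\). Put
\(B(\mu,\delta):=\{\nu\in\W:d_p(\mu,\nu)<\delta\}\) and
\[
H(\mu,\delta,\eps):=\log N(\delta\eps,B(\mu,\delta),d_p),\quad
I(\mu,\delta):=\int_0^1\sqrt{1+H(\mu,\delta,\eps)}\dd\eps.
\]
In this section, the constants implied by \(\lesssim\), \(\gtrsim\) and
\(\asymp\) depend only on \(p\). Mixing couplings gives
\begin{equation}\label{eq:convex}
d_p^p\Bigl(\sum_i\lambda_i\mu_i,\sum_i\lambda_i\nu_i\Bigr)
\le\sum_i\lambda_i\,d_p^p(\mu_i,\nu_i)
\end{equation}
for nonnegative weights \(\lambda_i\) summing to one. In particular, balls are
closed under mixtures.

The quantization number of \(\nu\) at accuracy \(t>0\) \citep{GL2000,BB2021} is
\[
n_\nu(t):=\min\left\{|S|:\emptyset\ne S\subseteq\X,\
\int\rho(x,S)^p\dd\nu(x)\le t^p\right\}.
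\]
Sending each point to a nearest point of \(S\) shows that \(n_\nu(t)\) is also
the least support size of a probability measure within distance \(t\) of
\(\nu\). Define
\[
Q_{\mu,\delta}(t):=\max_{\nu\in B(\mu,\delta)}n_\nu(t).
\]
This is nonincreasing in \(t\) and lies between \(1\) and \(N(t,\X,\rho)\). If
\(\nu\in B(\mu,\delta)\) and \(0<\lambda\le1\), then
\((1-\lambda^p)\mu+\lambda^p\nu\) belongs to \(B(\mu,\lambda\delta)\) and
dominates \(\lambda^p\nu\). Hence,
\begin{equation}\label{eq:scaling}
Q_{\mu,\lambda\delta}(\lambda t)\ge Q_{\mu,\delta}(t),\quad 0<\lambda\le1.
\end{equation}

\begin{theorem}\label{thm:general}
There are constants \(c_p>0\) and \(C_p\ge1\), depending only on \(p\), such
that, for every \(\mu\in\W\) and \(0<\delta\le2D\),
\begin{align}
H(\mu,\delta,\eps)&\le5p\int_{\eps/32}^1Q_{\mu,\delta}(\delta s)\frac{\dd s}{s},
&&0<\eps\le1,\label{eq:general-upper}\\
H(\mu,\delta,\eps)&\ge c_p\int_{C_p\eps}^1Q_{\mu,\delta}(\delta s)\frac{\dd s}{s},
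&&0<\eps\le1/C_p.\label{eq:general-lower}
\end{align}
Consequently, with infinite values allowed,
\begin{equation}\label{eq:general-integral}
I(\mu,\delta)\asymp\int_0^1\sqrt{Q_{\mu,\delta}(\delta s)}\dd s.
\end{equation}
\end{theorem}

For the lower bound, we need to approximate an arbitrary measure by a discrete
one with many atoms that are costly to move. The next lemma does this. Its
proof borrows two devices from the facility location literature: optimality
under adding or deleting one site \citep{KPR2000}, and greedy selection in order
of radius \citep{MP2003}.

\begin{lemma}\label{lem:atoms}
There is \(0<\kappa\le1\), depending only on \(p\), with the following property.
If \(\nu\in\W\) and \(n_\nu(t)\ge2\), then there are finite sets
\(G\subseteq Z\subseteq\X\) and a probability measure \(\xi\) on \(Z\) such that
\[
d_p(\xi,\nu)\le t,\quad |Z|\ge n_\nu(t),\quad |G|\ge\kappa|Z|,
\]
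and each \(x\in G\) has a nearest point \(x'\) in \(Z\setminus\{x\}\) satisfying
\[
x'\notin G,\quad \xi(\{x\})\rho(x,x')^p\ge\kappa t^p/|Z|.
\]
\end{lemma}

\begin{proof}
Choose \(\nu_0\in\W\) with finite support \(T\) and \(d_p(\nu_0,\nu)\le t/2\),
and set \(u:=t/4\). The function
\[
\Phi(\tau):=\min_{\emptyset\ne S\subseteq T}
\left\{\int\rho(x,S)^p\dd\nu_0(x)+\tau|S|\right\},\quad\tau\ge0,
\]
is continuous, with \(\Phi(0)=0\) and \(\Phi(\tau)\ge\tau\). Fix \(\tau>0\) with
\(\Phi(\tau)=u^p\), and let \(S\) attain the minimum. Put \(k:=u^p/\tau\),
\(h:=\rho(\cdot,S)\) and \(\mathrm d\sigma:=h^p\dd\nu_0\), so that
\begin{equation}\label{eq:budget}
\sigma(T)=(k-|S|)\tau.
\end{equation}
Partition \(T\) into cells \(V_z\), \(z\in S\), by assigning each point to a
nearest point of \(S\). Let \(\xi_0\) give mass \(w_z:=\nu_0(V_z)>0\) to \(z\).
Then \(d_p(\xi_0,\nu)\le u+t/2=3t/4\), which forces \(|S|\ge2\). We construct
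\(Z\), \(\xi\) and a preliminary set \(G_0\) in two cases.

Suppose first that \(|S|\ge k/4\). Take \(Z:=S\), \(\xi:=\xi_0\) and
\(G_0:=\{z\in S:\sigma(V_z)\le6\tau\}\). Since \(\sigma(T)\le3|S|\tau\) by
\eqref{eq:budget}, we have \(|G_0|\ge|Z|/2\). Let
\(r_z:=\rho(z,S\setminus\{z\})\). Deleting \(z\) from \(S\) cannot lower the
objective, so Minkowski's inequality gives
\[
\sigma(V_z)+\tau\le\int_{V_z}(h+r_z)^p\dd\nu_0
\le\bigl(\sigma(V_z)^{1/p}+w_z^{1/p}r_z\bigr)^p.
\]
The function \(v\mapsto(v+\tau)^{1/p}-v^{1/p}\) is nonincreasing. Therefore,
\begin{equation}\label{eq:case-one}
w_zr_z^p\ge(7^{1/p}-6^{1/p})^p\,\tau
\ge(7^{1/p}-6^{1/p})^p\frac{u^p}{4|Z|},\quad z\in G_0.
\end{equation}

Suppose next that \(|S|<k/4\), so that \(k>8\) and \(\sigma(T)>3k\tau/4\). For
\(y\in T\setminus S\), let \(U_y:=\{x\in T:\rho(x,y)\le h(y)/3\}\). On \(U_y\),
we have \(h(x)\ge2h(y)/3\ge2\rho(x,y)\). Adding \(y\) to \(S\) thus lowers the
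integral in \(\Phi\) by at least \(\sigma(U_y)/2\), and optimality gives
\(\sigma(U_y)\le2\tau\).

Examine the points of \(T\setminus S\) in order of nonincreasing \(h\). Accept
\(x\in V_z\) if
\begin{itemize}
\item[(a)] \(x\notin U_y\) for every previously accepted \(y\), and
\item[(b)] \(\sum_y\tau/h(y)^p\le w_z\), where \(y\) runs over \(x\) and the
previously accepted points of \(V_z\).
\end{itemize}
Let \(Y\) be the final set of accepted points. The accepted points and those
violating (a) lie in \(\bigcup_{y\in Y}U_y\), which has \(\sigma\)-measure at
most \(2|Y|\tau\). If \(x\in V_z\) violates (b), then the ordering implies
\(h(x)^p<(|Y\cap V_z|+1)\tau/w_z\). The points violating (b) therefore have
total \(\sigma\)-measure at most \((|Y|+|S|)\tau\). It follows that
\(3k/4<3|Y|+k/4\), that is, \(|Y|>k/6\).

Choose \(G_0\subseteq Y\) with \(|G_0|=\lceil k/6\rceil\le k\), and let
\(Z:=S\cup G_0\). Then \(|G_0|\ge2|Z|/5\). Obtain \(\xi\) from \(\xi_0\) by
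moving mass \(\tau/h(y)^p\) from \(z\) to each \(y\in G_0\cap V_z\), as (b)
permits. This costs \(|G_0|\tau\le u^p\), so \(d_p(\xi,\nu)\le t\). By (a) and
the ordering, distinct \(y,\tilde y\in Y\) satisfy
\(\rho(y,\tilde y)>\max\{h(y),h(\tilde y)\}/3\). Hence,
\begin{equation}\label{eq:case-two}
\xi(\{y\})\rho(y,Z\setminus\{y\})^p\ge3^{-p}\tau\ge3^{-p}\frac{u^p}{6|Z|},
\quad y\in G_0.
\end{equation}

In both cases, \(d_p(\xi,\nu)\le t\) implies \(|Z|\ge n_\nu(t)\). Fix a nearest
point \(x'\in Z\setminus\{x\}\) for each \(x\in G_0\). Color the points of \(Z\)
red or blue by independent fair coins, and let \(G\) consist of the red
\(x\in G_0\) for which \(x'\) is blue. The expected size of \(G\) is
\(|G_0|/4\), so some coloring gives \(|G|\ge|Z|/10\). Together with
\eqref{eq:case-one} and \eqref{eq:case-two}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
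Write \(B:=B(\mu,\delta)\), \(Q:=Q_{\mu,\delta}\) and \(H:=H(\mu,\delta,\eps)\).

\emph{Upper bound.}
Suppose that \(\nu_1,\ldots,\nu_M\in B\) have pairwise distances in \([r,4r]\).
Their average belongs to \(B\). Hence, there is a set \(S\) with
\(|S|\le Q(r/8)\) and
\[
\frac1M\sum_{i=1}^M\int\rho(x,S)^p\dd\nu_i(x)\le(r/8)^p.
\]
For at least \(M/2\) indices, the integral is less than
\(2(r/8)^p\le(r/4)^p\). For each of these, choose a probability measure
\(\xi_i\) on \(S\) with \(d_p(\xi_i,\nu_i)<r/4\). The pairwise distances of the
\(\xi_i\) lie in \((r/2,9r/2)\). By \eqref{eq:convex}, their convex hull
\(\mathcal K\subseteq\mathbb R^S\) has \(d_p\)-diameter at most \(9r/2\), and
every element of
\[
\mathcal K_i:=(1-18^{-p})\xi_i+18^{-p}\mathcal K\subseteq\mathcal K
\]
is within distance \(r/4\) of \(\xi_i\). The sets \(\mathcal K_i\) are therefore
disjoint. Comparing volumes in the affine hull of \(\mathcal K\), whose
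dimension is at most \(|S|-1\), gives \(M/2\le18^{p(|S|-1)}\). Thus,
\(M\le18^{pQ(r/8)}\).

Taking a maximal \(r\)-separated subset, we can cover any set
\(B\cap B(\nu,2r)\) by at most \(18^{pQ(r/8)}\) open balls of radius \(r\)
centered in \(B\). Apply this with \(r=\delta/2,\delta/4,\ldots\) until the
radius is at most \(\delta\eps\). We obtain
\begin{equation}\label{eq:dyadic-upper}
H\le p\log18\sum_{j\ge1:\,2^{1-j}>\eps}Q(2^{-j-3}\delta).
\end{equation}
The \(j\)th summand is at most \(1/\log2\) times the integral of
\(Q(\delta s)/s\) over \([2^{-j-4},2^{-j-3}]\). Since \(\log_218<5\), this
proves \eqref{eq:general-upper}.

\emph{Lower bound: choice of scales.}
Let \(J\ge3\) be an integer, to be fixed below, and put \(t_j:=2^{-j}\delta\).
Mix \(\mu\) with the uniform measure on two points at distance \(D\), giving the
latter the weight \((\delta/(3D))^p\). The mixture \(\nu\) lies in
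\(B(\mu,\delta/2)\) and satisfies \(\int\rho(x,z)^p\dd\nu(x)\ge(\delta/6)^p\)
for every \(z\in\X\). This and \eqref{eq:scaling} show that
\[
Q_{\mu,\delta/2}(t_j)\ge\max\{2,Q(2t_j)\},\quad j\ge3.
\]
For \(3\le j\le J\), apply Lemma~\ref{lem:atoms} with \(t=t_j\) to a measure
attaining \(Q_{\mu,\delta/2}(t_j)\). The resulting \(Z_j\), \(G_j\) and
\(\xi_j\) satisfy
\begin{equation}\label{eq:levels}
m_j:=|Z_j|\ge Q(2t_j),\quad d_p(\xi_j,\mu)<\delta/2+t_j.
\end{equation}

Set \(A:=1+4/\kappa\). Select the index \(3\), and after selecting \(i\), select
the least \(j\in(i,J]\) with \(m_j\ge Am_i\), if there is one. The set \(\J\) of
selected indices satisfies
\begin{equation}\label{eq:selection}
\sum_{i\in\J,\,i<j}m_i\le\frac{\kappa m_j}{4}\quad(j\in\J),\qquad
\sum_{j=3}^Jm_j\le A\sum_{j\in\J}(J+1-j)m_j.
\end{equation}
Let \(M:=\sum_{j\in\J}m_j\), \(\lambda_j:=m_j/M\) and
\(Z:=\bigcup_{j\in\J}Z_j\). The \(l\)th largest of the \(\lambda_j\) is at most
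\(4^{1-l}\). Since \(\lambda\log(1/\lambda)\le\sqrt\lambda\) on \((0,1]\),
\begin{equation}\label{eq:weights}
\sum_{j\in\J}m_j\log(1/\lambda_j)\le2M.
\end{equation}

\emph{Lower bound: separation of scales.}
Fix \(j\in\J\). For \(x\in G_j\), let \(x'\in Z_j\) be the point supplied by the
lemma, let \(r_x:=\rho(x,x')\), and let \(O_x\) be the open ball in \(\X\) of
radius \(r_x/2\) about \(x\). We suppress the dependence of these objects on
\(j\). The balls \(O_x\) are disjoint, and \(O_x\cap Z_j=\{x\}\).

Discard \(x\) if \(O_x\) meets some \(Z_i\) with \(i\in\J\), \(i<j\), or if
\(|O_x\cap Z|>4/(\kappa\lambda_j)\). By \eqref{eq:selection} and \(|Z|\le M\),
each rule discards at most \(\kappa m_j/4\) points. The remaining set \(G_j'\)
has size \(k_j\ge\kappa m_j/2\).

For \(x\in G_j'\), the distances from \(x\) to the points of \(O_x\cap Z\),
which include zero, divide \([0,r_x/2]\) into at most \(4/(\kappa\lambda_j)\)
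intervals. Let \(a_x\) be the left endpoint of a longest one, and put
\(E_x:=\{z\in Z:\rho(x,z)\le a_x\}\). Then
\[
x\in E_x\subseteq O_x,\quad \rho(E_x,Z\setminus E_x)\ge\kappa\lambda_jr_x/8.
\]
The sets \(E_x\), \(x\in G_j'\), are disjoint, so at most two of them separate
any given pair \(z,\tilde z\in Z\). Hence,
\[
2\rho(z,\tilde z)^p\ge\sum_{x\in G_j'}(\kappa\lambda_jr_x/8)^p
\,|\mathbf1_{E_x}(z)-\mathbf1_{E_x}(\tilde z)|.
\]
Integrating against a coupling, we find for all probability measures
\(\zeta,\tilde\zeta\) on \(Z\) that
\begin{equation}\label{eq:cuts}
d_p^p(\zeta,\tilde\zeta)\ge\frac12\left(\frac{\kappa\lambda_j}{8}\right)^p
\sum_{x\in G_j'}r_x^p\,|\zeta(E_x)-\tilde\zeta(E_x)|.
\end{equation}

\emph{Lower bound: the packing.}
Given \(\theta^j\in[0,1]^{G_j'}\), obtain \(\xi_j(\theta^j)\) from \(\xi_j\) by
moving mass \(\theta^j_x\kappa t_j^p/(m_jr_x^p)\) from each \(x\in G_j'\) to
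\(x'\). By the lemma, this mass is available, and no point of \(G_j'\) receives
any mass. The total cost is at most \(t_j^p\), so \(\xi_j(\theta^j)\in B\) by
\eqref{eq:levels}. Therefore,
\[
\nu_\theta:=\sum_{j\in\J}\lambda_j\,\xi_j(\theta^j)\in B,
\quad\theta=(\theta^j)_{j\in\J}.
\]
Let \(\theta\ne\varphi\), let \(j\) be the \emph{largest} index with
\(\theta^j\ne\varphi^j\), and let \(x\in G_j'\). In
\(\nu_\theta(E_x)-\nu_\varphi(E_x)\), the components with \(i>j\) cancel, and
those with \(i<j\) give no mass to \(E_x\). Since \(E_x\cap Z_j=\{x\}\),
\[
|\nu_\theta(E_x)-\nu_\varphi(E_x)|
=\frac{\lambda_j\kappa t_j^p}{m_jr_x^p}\,|\theta_x^j-\varphi_x^j|.
\]
With \(c_1:=(\kappa^2/4)(\kappa/8)^p\), inequality \eqref{eq:cuts} now gives
\begin{equation}\label{eq:separation}
d_p^p(\nu_\theta,\nu_\varphi)
\ge c_1\lambda_j^{p+1}t_j^p\,\frac{\|\theta^j-\varphi^j\|_1}{k_j}.
\end{equation}

Put \(\gamma_j:=(2\delta\eps)^p/(c_1\lambda_j^{p+1}t_j^p)\), and let
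\(\Theta_j\) be a maximal subset of \([0,1]^{G_j'}\) with pairwise \(\ell^1\)
distances at least \(\gamma_jk_j\). An \(\ell^1\) ball of this radius has volume
\((2\gamma_jk_j)^{k_j}/k_j!\le(2e\gamma_j)^{k_j}\). Hence,
\[
\log|\Theta_j|\ge k_j\max\left\{0,\log\frac1{2e\gamma_j}\right\}
\ge\frac{\kappa m_j}{2}\log\frac1{2e\gamma_j}.
\]
By \eqref{eq:separation}, the measures \(\nu_\theta\) with
\(\theta\in\prod_{j\in\J}\Theta_j\) are at distance at least \(2\delta\eps\)
from one another. Using \eqref{eq:weights}, we obtain
\[
H\ge\sum_{j\in\J}\log|\Theta_j|
\ge\frac\kappa2\sum_{j\in\J}m_j\left(p\log\frac{2^{-j}}{\eps}-C_1\right),
\quad C_1:=2(p+1)+\log\frac{2^{p+1}e}{c_1}.
\]
Set \(K:=2e^{C_1/p}\) and \(C_p:=8K\). For \(\eps\le1/C_p\), take \(J\) to be
the largest integer with \(2^{-J}\ge K\eps\). Then \(J\ge3\) and
\(2^{1-J}<C_p\eps\), and the expression in parentheses is at least
\(p(J+1-j)\log2\). By \eqref{eq:selection}, \eqref{eq:levels} and the
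monotonicity of \(Q\),
\[
H\gtrsim\sum_{j=3}^Jm_j\ge\sum_{j=3}^JQ(2^{1-j}\delta)
\ge\frac12\int_{2^{1-J}}^1Q(\delta s)\frac{\dd s}{s}.
\]
This proves \eqref{eq:general-lower}.

\emph{The entropy integral.}
Restricting the integral in \eqref{eq:general-lower} to
\([C_p\eps,2C_p\eps]\) yields
\begin{equation}\label{eq:one-scale}
H(\mu,\delta,\eps)\gtrsim Q_{\mu,\delta}(2C_p\delta\eps),
\quad 0<\eps\le1/(2C_p).
\end{equation}
This gives the lower bound in \eqref{eq:general-integral}. For the upper bound,
\eqref{eq:dyadic-upper}, subadditivity of the square root and \(Q\ge1\) give
\[
I(\mu,\delta)\lesssim1+\sum_{j\ge1}2^{-j}\sqrt{Q(2^{-j-3}\delta)}
\lesssim\int_0^1\sqrt{Q(\delta s)}\dd s.\qedhere
\]
\end{proof}

\begin{remark}
When \(\delta=2D\), the ball is all of \(\W\), and
\(N(4t,\X,\rho)/2\le Q_{\mu,2D}(t)\le N(t,\X,\rho)\). For the first inequality,
take the uniform measure on a maximal \(4t\)-separated set. Any \(S\) with fewer
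than half as many points leaves more than half of the mass at distance at least
\(2t\). Thus, for \(0<\eta\le2D/C_p\),
\[
\int_{C_p\eta}^{2D}N(4t,\X,\rho)\frac{\dd t}{t}
\lesssim\log N(\eta,\W,d_p)
\lesssim\int_{\eta/32}^{2D}N(t,\X,\rho)\frac{\dd t}{t}.
\]
This is a two-sided counterpart of the bound of \citet{BGV2007}.
\end{remark}

\section{Pointwise local entropy bounds over intervals and cubes}\label{sec:cube}

From now on, \(\X=[0,1]^d\) with the Euclidean distance, and implied constants
depend only on \(d\) and \(p\) unless stated otherwise. Generation \(j\ge0\) of
the dyadic cubes is the usual partition of \(\X\) into \(2^{jd}\) half-open
cubes of side \(2^{-j}\), with the upper faces of \(\X\) included in the adjacent
cubes. For \(\mu\in\W\) and \(0<\delta\le1\), call a family \(\T\) of dyadic
cubes \emph{admissible} if
\[
\sum_{R\notin\T}\mu(R)\ell(R)^p\le\delta^p,
\]
where \(R\) runs over all generations. Define
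\[
\Lambda_\mu(\delta):=\min\{|\T|:\T\text{ is admissible}\}.
\]
Generation \(j\) has total weight \(2^{-jp}\), so
\(1\le\Lambda_\mu(\delta)<\infty\). One computes \(\Lambda_\mu(\delta)\) by
removing cubes in order of decreasing weight. These weights come from the
adaptive partitions of \citet{BS1967}, and \citet{KNZ2023} used them to compute
quantization dimensions.

\begin{theorem}\label{thm:cube}
There are constants \(c,C,\eps_0>0\), depending only on \(d\) and \(p\), such
that, for every \(\mu\in\W\) and \(0<\delta\le1\),
\begin{align*}
H(\mu,\delta,\eps)&\le C\eps^{-d}\Lambda_\mu(\delta),&&0<\eps\le1,\\
H(\mu,\delta,\eps)&\ge c\,\eps^{-d}\Lambda_\mu(\delta),&&0<\eps\le\eps_0.
\end{align*}
Consequently, \(I(\mu,\delta)\asymp\sqrt{\Lambda_\mu(\delta)}\) if \(d=1\), and
\(I(\mu,\delta)=\infty\) if \(d\ge2\).
\end{theorem}

Some restriction on \(\eps\) is needed in the lower bound, because
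\(H(\mu,\delta,1)=0\).

\begin{proof}
By \eqref{eq:general-upper} and \eqref{eq:one-scale}, it is enough to find
\(0<s_0\le1\), depending only on \(d\) and \(p\), such that
\begin{align}
Q_{\mu,\delta}(\delta s)&\lesssim s^{-d}\Lambda_\mu(\delta),
&&0<s\le1,\label{eq:Q-upper}\\
Q_{\mu,\delta}(\delta s)&\gtrsim s^{-d}\Lambda_\mu(\delta),
&&0<s\le s_0.\label{eq:Q-lower}
\end{align}
Let \(n:=\Lambda_\mu(\delta)\), and let \(\T\) consist of \(n\) cubes of largest
weight. This family is admissible, and its weights are positive. The parent of a
cube of positive weight has strictly larger weight, so \(\T\) is a tree rooted
at \(\X\). The cubes outside \(\T\) whose parents belong to \(\T\) form a
partition \(\mathcal P\) of \(\X\), with \(|\mathcal P|\le2^dn\).

For the upper bound, consider the \(1\)-Lipschitz function
\[
h(x):=\min_{R\in\T}\{\ell(R)+\rho(x,R)\}.
\]
On \(R\in\mathcal P\), we have \(h\le2\ell(R)\). Admissibility gives
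\(\|h\|_{L^p(\mu)}\le2\delta\). Minkowski's inequality, applied to a coupling,
then gives \(\|h\|_{L^p(\nu)}\le3\delta\) for every \(\nu\in B(\mu,\delta)\).

For each \(R\in\T\), choose an \(s\ell(R)/6\)-net of
\(\{x\in\X:\rho(x,R)\le\ell(R)\}\) with \(\lesssim s^{-d}\) points. Let \(S\) be
the union of these nets, so that \(|S|\lesssim ns^{-d}\). Given \(x\in\X\), let
\(R\) attain \(h(x)\), and let \(R'\in\T\) be the smallest dyadic cube containing
\(R\) with \(\rho(x,R')\le\ell(R')\). Such a cube exists because the root
qualifies. If \(R'=R\), then \(\ell(R')\le h(x)\). Otherwise, the child \(R''\)
of \(R'\) containing \(R\) satisfies \(\ell(R'')<\rho(x,R'')\le h(x)\). In both
cases, \(\ell(R')\le2h(x)\), and so \(\rho(x,S)\le sh(x)/3\). Thus,
\(n_\nu(\delta s)\le|S|\) throughout \(B(\mu,\delta)\), which proves
\eqref{eq:Q-upper}.

For the lower bound, let \(\tau\) be the smallest weight in \(\T\). Each cube of
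\(\mathcal P\) has weight at most \(\tau\), and together with its descendants it
has weight at most \(\tau/(1-2^{-p})\le2\tau\). Since no family of \(n-1\) cubes
is admissible,
\[
\delta^p<\tau+2\tau|\mathcal P|\le2^{d+2}n\tau.
\]
Set \(b:=\delta^p/(2^{d+3}d^{p/2}n)\), so that \(2b\le\tau\). Let \(\T'\) be the
set of cubes in \(\T\) with at most one child in \(\T\). A finite rooted tree
has more leaves than vertices with two or more children, so \(|\T'|\ge n/2\).

For each \(R\in\T'\), choose a child \(R^*\in\mathcal P\) and a leaf
\(L(R)\subseteq R\) of \(\T\). Remove mass \(b\ell(R)^{-p}\) from \(L(R)\), in
proportion to \(\mu\), and spread it uniformly over \(R^*\). All these moves can
be made together, since the total mass taken from a leaf \(L\) is at most
\[
\sum_{R\supseteq L}b\ell(R)^{-p}\le2b\ell(L)^{-p}\le\tau\ell(L)^{-p}\le\mu(L).
\]
Each move stays inside \(R\), so the total cost is at most
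\(nbd^{p/2}<\delta^p\). The resulting measure \(\nu\) thus belongs to
\(B(\mu,\delta)\).

The cubes \(R^*\) are disjoint. Divide each into \(k^d\) equal subcubes, where
\(k\in\mathbb N\). If \(|S|\le nk^d/4\), then the interiors of at least
\(nk^d/4\) subcubes miss \(S\). In such a subcube of \(R^*\), the concentric cube
of half the side has \(\nu\)-mass at least \(b\ell(R)^{-p}(2k)^{-d}\) and lies
at distance at least \(\ell(R)/(8k)\) from \(S\). Therefore,
\[
\int\rho(x,S)^p\dd\nu(x)\ge\frac{nb}{2^{d+2}(8k)^p}
=\left(\frac{2s_0\delta}{k}\right)^p,
\quad s_0:=\frac{2^{-(2d+5)/p}}{16\sqrt d}.
\]
For \(s\le s_0\), take \(k:=\lfloor s_0/s\rfloor\ge s_0/(2s)\). The integral then
exceeds \((\delta s)^p\). Hence,
\(n_\nu(\delta s)>nk^d/4\gtrsim ns^{-d}\), which proves \eqref{eq:Q-lower}.
\end{proof}

\section{Classes of ball centers}\label{sec:classes}

We now evaluate \(\Lambda_\mu\). Let \(g_\mu\) be the density of the absolutely
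continuous part of \(\mu\). For \(0<\beta\le d\), we call \(\mu\)
\emph{\(\beta\)-regular} if there is \(L\ge1\) such that every closed Euclidean
ball of radius \(0<r\le1\) centered in its support has mass between
\(r^\beta/L\) and \(Lr^\beta\).

\begin{corollary}\label{cor:centers}
Let \(\mu\in\W\) and \(0<\delta\le1\).
\begin{itemize}
\item[(i)] We have \(\log(2/\delta)\lesssim\Lambda_\mu(\delta)\lesssim\delta^{-d}\)
and \(n_\mu(\delta)\lesssim\Lambda_\mu(\delta)\lesssim n_\mu(\delta)\log(2/\delta)\).
\item[(ii)] Put \(a:=\int\min\{g_\mu,1\}\dd x\). If \(a>0\), then
\(\Lambda_\mu(\delta)\gtrsim a^{1+d/p}\delta^{-d}\). If \(a=0\), then
\(\Lambda_\mu(\delta)=o(\delta^{-d})\) as \(\delta\to0\).
\item[(iii)] If the support of \(\mu\) has exactly \(k<\infty\) points, then
\(\Lambda_\mu(\delta)/\log_2(1/\delta)\to k\) as \(\delta\to0\).
\item[(iv)] If \(\mu\) is \(\beta\)-regular, then
\(\Lambda_\mu(\delta)\asymp\delta^{-\beta}\), with constants also depending on
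\(\beta\) and \(L\).
\end{itemize}
\end{corollary}

\begin{proof}
For every \(x\in\X\) and \(r>0\),
\begin{equation}\label{eq:chain}
\sum_{R\ni x,\ \ell(R)<r}\ell(R)^p\le2r^p.
\end{equation}
Integrating against \(\mu\) shows that the cubes of positive mass and side at
least \(\delta/2\) form an admissible family. This gives
\(\Lambda_\mu(\delta)\lesssim\delta^{-d}\) in general, and
\begin{equation}\label{eq:finite-upper}
\Lambda_\mu(\delta)\le k\bigl(\log_2(1/\delta)+2\bigr)
\end{equation}
for a measure on \(k\) points. It also gives the upper bound in (iv). Indeed,
choose a support point in each cube of side \(\ell\) and positive mass. The
balls of radius \(\ell\) about these points have bounded overlap and mass at
least \(\ell^\beta/L\), so there are \(\lesssim L\ell^{-\beta}\) such cubes.

An admissible family contains a cube from each generation \(j\) with
\(2^{-j}>\delta\). Hence,
\(\Lambda_\mu(\delta)\ge\max\{1,\log_2(1/\delta)\}\). It also contains every
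cube of weight greater than \(\delta^p\). In (iii), let \(w\) be the smallest
atom mass, and suppose that generation \(j_0\) separates the atoms. There are
then \(k\) such cubes in each generation \(j\ge j_0\) with
\(w2^{-jp}>\delta^p\). Together with \eqref{eq:finite-upper}, this proves (iii).

Next, \(n_\mu(\delta)\le Q_{\mu,\delta}(\delta)\lesssim\Lambda_\mu(\delta)\) by
\eqref{eq:Q-upper}. Choose \(\xi\) supported on \(n_\mu(\delta)\) points with
\(d_p(\xi,\mu)\le\delta\), so that \(B(\mu,\delta)\subseteq B(\xi,2\delta)\).
For \(\delta\le1/2\), \eqref{eq:Q-lower}, \eqref{eq:Q-upper} and
\eqref{eq:finite-upper} give
\[
\Lambda_\mu(\delta)\lesssim Q_{\mu,\delta}(s_0\delta)
\le Q_{\xi,2\delta}(s_0\delta)\lesssim\Lambda_\xi(2\delta)
\lesssim n_\mu(\delta)\log(2/\delta).
\]
For \(\delta>1/2\), use \(\Lambda_\mu(\delta)\lesssim\delta^{-d}\). This
completes (i).

Suppose now that \(\mu\) dominates a measure \(\mu_0\) of mass \(a_0>0\) with
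\(\mu_0(R)\le L_0\ell(R)^\beta\) for all dyadic \(R\). Put
\(r:=(2/a_0)^{1/p}\delta\). If \(r\le1\), consider the generation with side
\(\ell\in[r,2r)\). Admissibility gives
\[
\ell^p\bigl(a_0-\Lambda_\mu(\delta)L_0\ell^\beta\bigr)\le\delta^p\le\ell^pa_0/2,
\quad\text{and hence}\quad
\Lambda_\mu(\delta)\ge\frac{a_0}{2L_0(2r)^\beta}.
\]
The last bound also holds for \(r>1\), since \(a_0\le L_0\) and
\(\Lambda_\mu(\delta)\ge1\). The choice \(\mu_0=\mu\), \(L_0=Ld^{\beta/2}\)
completes (iv). The choice \(\mathrm d\mu_0=\min\{g_\mu,1\}\dd x\), \(\beta=d\),
\(L_0=1\) proves the first part of (ii).

Finally, let \(\mu\) be singular and \(0<\gamma<1\). Choose a compact Lebesgue
null set \(E\) with \(\mu(E)\ge1-\gamma^p\). Take all cubes of side at least
\(\delta/(4\gamma)\), and all cubes of side at least \(\delta/4\) that meet
\(E\). By \eqref{eq:chain}, the remaining weight is at most
\[
2(\delta/4)^p+2\gamma^p\bigl(\delta/(4\gamma)\bigr)^p\le\delta^p.
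\]
Since \(E\) is compact and null, it meets \(o(2^{jd})\) cubes of generation
\(j\). Thus,
\(\limsup_{\delta\to0}\delta^d\Lambda_\mu(\delta)\lesssim\gamma^d\). Letting
\(\gamma\to0\) completes (ii).
\end{proof}

For \(d=1\), Theorem~\ref{thm:cube} and Corollary~\ref{cor:centers} give, as
\(\delta\to0\) and with constants depending on \(\mu\),
\[
I(\mu,\delta)\asymp
\begin{cases}
\delta^{-1/2}&\text{if and only if \(\mu\) has a nonzero absolutely continuous part},\\
\delta^{-\beta/2}&\text{if \(\mu\) is \(\beta\)-regular},\\
\sqrt{\log(1/\delta)}&\text{if \(\mu\) has finite support}.
\end{cases}
\]
For \(p=2\), the ``if'' part of the first line is due to \citet{IJ2026}. Every
\(0<\beta<1\) occurs in the second line, for the uniform Cantor measure with two
contractions of ratio \(2^{-1/\beta}\). By part (i), the last rate is the slowest
possible, so \eqref{eq:condition} with \(\alpha=1\) holds at no center. Part (i)
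also shows that \eqref{eq:condition} holds for
\(\alpha<1-\overline D_p(\mu)/2\) and fails for
\(\alpha>1-\overline D_p(\mu)/2\), where
\[
\overline D_p(\mu):=\limsup_{\delta\to0}\frac{\log n_\mu(\delta)}{\log(1/\delta)}
\]
is the upper quantization dimension of \(\mu\).

\section{Uniform local entropy bounds on dense classes}\label{sec:uniform}

Let \(d=1\), and let \(\M\) be any dense subset of \(\W\). One example is the
class of absolutely continuous distributions with strictly increasing
distribution functions on \([0,1]\), studied by \citet{IJ2026}. It is dense
because it contains all histograms with positive heights. Put
\(B_\M(\mu,\delta):=B(\mu,\delta)\cap\M\) and
\(H_\M(\mu,\delta,\eps):=\log N(\delta\eps,B_\M(\mu,\delta),d_p)\). For nonempty
\(\mathcal A\subseteq\M\), we consider, as they do, the two integrals
\begin{align*}
I_\M^{\mathrm{out}}(\mathcal A,\delta)
&:=\sup_{\nu\in\mathcal A}\int_0^1\sqrt{1+H_\M(\nu,\delta,\eps)}\dd\eps,\\
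I_\M^{\mathrm{in}}(\mathcal A,\delta)
&:=\int_0^1\sup_{\nu\in\mathcal A}\sqrt{1+H_\M(\nu,\delta,\eps)}\dd\eps.
\end{align*}

\begin{theorem}\label{thm:uniform}
For every dense \(\M\subseteq\W\) and every nonempty \(\mathcal A\subseteq\M\),
\begin{equation}\label{eq:uniform}
I_\M^{\mathrm{out}}(\mathcal A,\delta)\asymp I_\M^{\mathrm{in}}(\mathcal A,\delta)
\asymp\sup_{\nu\in\mathcal A}\sqrt{\Lambda_\nu(\delta)},\quad 0<\delta\le1.
\end{equation}
If \(\mathcal A=B_\M(\mu,r)\) with \(\mu\in\W\) and \(0<\delta\le r\le1\), then
these quantities have order \(\sqrt{r\Lambda_\mu(r)/\delta}\). All constants
depend only on \(p\).
\end{theorem}

\begin{proof}
The set \(B_\M(\nu,\delta)\) is dense in \(B(\nu,\delta)\). Doubling the radii of
a finite cover of the former therefore gives a cover of the latter. Conversely,
a cover of the latter can be recentered in the former after doubling its radii.
Thus,
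\[
H(\nu,\delta,2\eps)\le H_\M(\nu,\delta,\eps)\le H(\nu,\delta,\eps/2).
\]
Both bounds of Theorem~\ref{thm:cube} hence hold for \(H_\M\), with new
constants that are still independent of \(\nu\). Integrating them proves
\eqref{eq:uniform}.

Now let \(\nu\in B(\mu,r)\), so that \(B(\nu,\delta)\subseteq B(\mu,2r)\). By
\eqref{eq:Q-lower}, \eqref{eq:scaling} and \eqref{eq:Q-upper},
\[
\Lambda_\nu(\delta)\lesssim Q_{\nu,\delta}(s_0\delta)\le Q_{\mu,2r}(s_0\delta)
\le Q_{\mu,r}(s_0\delta/2)\lesssim\frac r\delta\Lambda_\mu(r).
\]
For the reverse bound, let \(\xi\in B(\mu,r)\) attain \(Q_{\mu,r}(s_0\delta)\),
and choose \(\nu\in B_\M(\mu,r)\) with \(d_p(\nu,\xi)<\delta\). Then
\eqref{eq:Q-lower} and \eqref{eq:Q-upper} give
\[
\frac r\delta\Lambda_\mu(r)\lesssim n_\xi(s_0\delta)
\le Q_{\nu,\delta}(s_0\delta)\lesssim\Lambda_\nu(\delta).\qedhere
\]
\end{proof}

\begin{remark}
For a neighborhood of radius \(r\le1\), Corollary~4.2 of \citet{IJ2026} and its
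proof place the coefficient of \(\delta^{-1/2}\) between constant multiples of
\(\sqrt r\) and \(1\). For \(\delta\le r\), Theorem~\ref{thm:uniform} identifies
its order as \(\sqrt{r\Lambda_\mu(r)}\). This ranges from
\(\sqrt{r\log(2/r)}\) at a point mass to \(1\) at the uniform distribution.
\end{remark}

\end{document}
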